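# The Exact Fixed-Smoothing Distribution of Lugsail Wald Statistics and Its Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wald tests built on lugsail long run variance estimators are calibrated with a fixed-smoothing distribution, which is usually simulated or expanded in the bandwidth $b$. We obtain this distribution exactly. For any number $d\ge2$ of restrictions, its distribution function is a double integral determined by one Fredholm determinant. The formula shows what the loss of positive semi-definiteness does to the test. The null density has inverse square tails on both sides, with a weight smaller than every power of $b$. We find their shape and sharp constant, both for fixed $d$ and when $db$ converges to a value below a kernel constant $\gamma_c$. At $\gamma_c$ the statistic has an explicit Airy-type limit, and the noncentrality needed for nontrivial power is of order $d^{2/3}$.

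## 1 Introduction

Inference for the mean of a stationary vector process requires an estimate of its long run variance (LRV) $\Omega$. Spectral variance estimators weight the sample autocovariances by a kernel, and the classical kernels underestimate $\Omega$ under positive correlation (Andrews, 1991). The lugsail kernels of Vats and Flegal (2022) offset this bias by subtracting a second estimator with a shorter bandwidth. The difference need not be positive semi-definite.

Kurtz-Garcia and Flegal (2026) combine lugsail kernels with the fixed-smoothing critical values of Kiefer and Vogelsang (2005). They expand the null distribution to first order in $b$, and the result has the same form as that of Sun (2014) for classical kernels. Yet the lugsail statistic inverts a matrix whose eigenvalues can cross zero. This paper asks where that fact appears in the distribution, and how large its effect is.

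We give three results. First, Theorem 1 expresses the distribution function as a double integral, however large $d$ is. It covers classical and lugsail kernels alike, and its integrand is elementary for the Bartlett family at rational settings. Second, Theorem 2 shows that outside a central interval the density of the rescaled statistic is asymptotic to
$$\varepsilon_b\,|x-\zeta_1|^{-1/2}|x-\zeta_2|^{-3/2},$$
with explicit $\zeta_1,\zeta_2$ and an explicit, exponentially small $\varepsilon_b$. No expansion in powers of $b$ detects this term, but it determines the maximal power and the extreme critical values. Third, Theorem 3 gives the limit law in the dimension at which $\zeta_1$ and $\zeta_2$ merge.

The exact law is known for $d=1$ (Imhof, 1961; Abadir and Paruolo, 2002) and for equally weighted series estimators, where it is a scaled $F$ distribution (Sun, 2013). More general exact results take the form of zonal polynomial series (Khatri, 1966) or matrix differential operators (Phillips, 1986). For indefinite sums of Wishart matrices, Fan and Johnstone (2022) prove Tracy–Widom limits for extreme eigenvalues, and Husson and McKenna (2024) study their large deviations on the logarithmic scale. These eigenvalue results do not give the law of the Wald statistic. We are not aware of earlier versions of Theorems 1–3.

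The first step of our derivation is borrowed from the theory of chaotic scattering. Fyodorov, Khoruzhenko and Nock (2013) write the characteristic function of such a quadratic form as a ratio of determinants. Fyodorov and Nock (2015) reduce that ratio, for the Gaussian orthogonal ensemble, to an integral over $2\times2$ matrices. Recher, Kieburg and Guhr (2010) use a related reduction for the eigenvalue density of real Wishart matrices with positive weights. Related edge limits appear in Fyodorov (2011) and Bloemendal and Virág (2013).

Section 2 sets out the model, Section 3 gives the exact distribution, and Section 4 gives its limits and the rejection rates. Section 5 contains examples. Proofs are in the Appendix.

## 2 Model, Assumptions, and Test

Let $y_t=\theta+u_t\in\mathbb R^d$, where $u_t$ satisfies a functional central limit theorem with positive definite LRV $\Omega$. To test $H_0:\theta=\theta_0$, put $\hat u_t=y_t-\bar y$ and
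$$\hat\Omega_T=\frac1T\sum_{t,s=1}^T\kappa\Big(\frac{t-s}{bT}\Big)\hat u_t\hat u_s',\qquad F_T=\frac Td(\bar y-\theta_0)'\hat\Omega_T^{-1}(\bar y-\theta_0).$$
A lugsail kernel has the form $\kappa(x)=\{\kappa^*(x)-c\kappa^*(rx)\}/(1-c)$, with mother kernel $\kappa^*$, $0<c<1$ and $r>1$.

Suppose $\theta=\theta_0+T^{-1/2}\Omega^{1/2}\delta$, and let $T\to\infty$ with $b$ and $d$ fixed. Then $F_T$ converges in distribution to
$$F_\infty=\frac1d(\eta+\delta)'\Big[\int_0^1\!\!\int_0^1\kappa\Big(\frac{t-s}{b}\Big)d\tilde B(t)\,d\tilde B(s)'\Big]^{-1}(\eta+\delta),$$
where $\eta\sim N(0,I_d)$ is independent of the Brownian bridge $\tilde B$ (Kiefer and Vogelsang, 2005; Kurtz-Garcia and Flegal, 2026, Proposition 1). This limit is our object of study.

Let the *weights* $\lambda_j$ be the eigenvalues of the operator with kernel $\kappa(t-s)$, compressed to the mean zero functions in $L^2[0,1/b]$. Expanding in its eigenfunctions gives
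$$W:=bdF_\infty=(\eta+\delta)'Q^{-1}(\eta+\delta),\qquad Q=\sum_j\lambda_j\xi_j\xi_j',\tag{1}$$
with $\eta,\xi_1,\xi_2,\dots$ independent $N(0,I_d)$. The law of $Q$ is orthogonally invariant, so
$$W\overset d=\|\eta+\delta\|^2\,(Q^{-1})_{11}.\tag{2}$$
We take $\delta=0$ except when discussing power. Complex powers and logarithms use the principal branch.

The limit results require the following condition.

**Assumption 1.** The kernel $\kappa$ is even, continuous and integrable, with $\kappa(0)=1$ and $\int|x|\kappa(x)^2dx<\infty$. Its window $k(\omega)=\int\kappa(x)e^{-2\pi i\omega x}dx$ is integrable, Lipschitz, and negative somewhere.

Every lugsail version of the Bartlett, Parzen and quadratic spectral kernels satisfies Assumption 1. In each case $k$ is negative at the first positive zero of the mother window.

## 3 Exact Distribution

### 3.1 General Weights

Let $P(z)=\prod_j(1+\lambda_jz)$, and let $p$ be its Taylor polynomial of degree $d-2$ at zero. Define
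$$G(z)=z^{(d-1)/2}\prod_j(1+\lambda_jz)^{-1/2},\qquad R(z)=1-\frac{p(z)}{P(z)},\qquad J(z)=\frac{R'(z)}{G(z)}.$$
On an oriented contour, $z_2\prec z_1$ means that $z_2$ precedes $z_1$.

**Theorem 1 (Exact Distribution).** *Let $d\ge2$. Let the $\lambda_j$ in (1) be any real numbers with $\sum|\lambda_j|<\infty$, at least $d+2$ of them nonzero. For every real $x$,*
$$\Pr(W\le x)=\frac1\pi\operatorname{Im}\iint_{z_2\prec z_1}\log\big(\sqrt{z_1-x}+\sqrt{z_2-x}\big)\big\{J(z_1)G'(z_2)-G'(z_1)J(z_2)\big\}\,dz_2\,dz_1,\tag{3}$$
*where both variables run along the imaginary axis from $0$ to $i\infty$.*

For small $z$, $P(z)^{-1/2}=Ee^{-zQ_{11}/2}$. Thus the only input to (3) is the transform already used when $d=1$.

**Remark 1.** For independent Gaussian observations, representation (1) holds at finite $T$ for any estimator $\sum a_{ts}\hat u_t\hat u_s'$ with $a_{ts}=a_{st}$. Theorem 1 is then a finite sample result, and it includes lugsail batch means.

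### 3.2 Bartlett Lugsail Kernels

Suppose $m$, $l=bm\le m$ and $l/r$ are positive integers. Let $\Delta_l$ be the $m\times m$ matrix with $2$ on the diagonal, $-1$ where $|i-j|=l$, and $0$ elsewhere. Define $m\times(m-1)$ matrices by $E_0x=(0,x')'$ and $E_1x=(x',0)'$. Put
$$\Theta^2=\frac{z(\Delta_l-cr\Delta_{l/r})}{(1-c)l^2},\qquad A=\Theta\coth\Theta,\qquad B=\frac{\Theta}{\sinh\Theta}.$$
Both $A$ and $B$ are functions of $\Theta^2$.

**Proposition 1.** *For the Bartlett lugsail kernel, and for its mother kernel ($c=0$, $r=1$),*
$$P(z)=\frac{\det\big(E_0'AE_0+E_1'AE_1-E_0'BE_1-E_1'BE_0\big)}{m\det B}.$$

## 4 Limiting Behavior

Write $k_-=-\min k>0$ and $k_+=\max k$, and set
$$L(z)=\int\log\{1+zk(\omega)\}\,d\omega,\qquad \psi(z)=zL'(z)=\int\frac{zk(\omega)}{1+zk(\omega)}\,d\omega .$$
On $[0,1/k_-)$ we have $\psi(0)=0$, $\psi'(0)=1$ and $\psi''=-2\int k^2(1+zk)^{-3}<0$. Since $k$ is Lipschitz, $\psi(z)\to-\infty$ as $z\uparrow1/k_-$.

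Hence $\psi$ has a unique maximizer $\zeta_c$. Put $\gamma_c=\psi(\zeta_c)$. For $0\le\gamma<\gamma_c$, the equation $\psi=\gamma$ has two roots $\zeta_1<\zeta_c<\zeta_2$. This is the Marčenko–Pastur equation for $Q$ at the spectral point zero, and a double root is the standard condition for a spectral edge there (Fan and Johnstone, 2022, Section 2).

### 4.1 Tails

**Theorem 2 (Sharp Tails).** *Suppose Assumption 1 holds and $b\to0$. Consider two cases.*

*(i) The dimension $d\ge2$ is fixed, and $0=\zeta_1<\zeta_2$ solve $\psi=0$.*

*(ii) We have $db\to\gamma\in(0,\gamma_c)$, and $\zeta_1<\zeta_2$ solve $\psi=(d-1)b$.*

*Let $s_2=|\psi'(\zeta_2)|/\zeta_2$ and*
$$\varepsilon_b=\sqrt{\frac b{s_2}}\;\frac{G(\zeta_2)}{2\,\Gamma(d/2)\,(2b)^{(d-1)/2}}\quad\text{in case (i)},\qquad \varepsilon_b=\sqrt{\frac b{8\pi s_2}}\;\frac{G(\zeta_2)}{G(\zeta_1)}\quad\text{in case (ii)}.$$
*For each $a>0$, the density $f$ of $W$ satisfies*
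$$f(x)=\frac{\varepsilon_b\{1+o(1)\}}{|x-\zeta_1|^{1/2}\,|x-\zeta_2|^{3/2}}\tag{4}$$
*uniformly over $x\le-a$ and $x\ge\zeta_2+a$. Moreover,*
$$\Pr(F_\infty<0)\sim\frac{2\varepsilon_b}{\zeta_2+\sqrt{\zeta_1\zeta_2}}.\tag{5}$$

Lemma 1 in the Appendix gives $\log P=L/b+O(1)$. The order of $\varepsilon_b$ therefore depends on the window alone. In the two cases, respectively,
$$\varepsilon_b\asymp b^{1-d/2}\exp\Big\{-\frac{L(\zeta_2)}{2b}\Big\},\qquad \varepsilon_b\asymp b^{1/2}\exp\Big\{-\frac1{2b}\int_{\zeta_1}^{\zeta_2}\frac{\psi(z)-(d-1)b}{z}\,dz\Big\}.\tag{6}$$

By (4), the lugsail distribution has no mean once $b$ is small. In contrast, suppose the weights are nonnegative and infinitely many are positive, as for the usual mother kernels. Then $Q$ dominates a multiple of a Wishart matrix with arbitrarily many degrees of freedom, and all moments of $F_\infty$ are finite.

**Remark 2.** Proposition 1(c) of Kurtz-Garcia and Flegal (2026) expands the first two moments of the Schur complement $v_{11\cdot2}=b/(Q^{-1})_{11}$. For $d\ge2$ and weights of both signs, these moments do not exist.

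To see this, choose $d$ nonzero weights including both signs, and take $Q_0=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\oplus\operatorname{diag}(\pm1)$ with the same inertia. The corresponding $d$ terms of $Q$ have a density bounded below on a ball of radius proportional to $t$ about $tQ_0$. For large $t$, $Q$ therefore has a density bounded below near $tQ_0$. There $\det Q\ne0$, while the minor in the denominator of $v_{11\cdot2}$ vanishes on a smooth hypersurface. So $E|v_{11\cdot2}|=\infty$. This does not by itself contradict their expansion of the distribution function.

### 4.2 The Critical Dimension

Let $\sigma=-\psi''(\zeta_c)/2$ and $\ell=(\zeta_cb/\sigma)^{1/3}$, and let $\operatorname{Ai}$ be the Airy function.

**Theorem 3 (Critical Limit).** *Suppose Assumption 1 holds, $b\to0$, and $(d-\gamma_c/b)\,\ell/\zeta_c\to\tau\in\mathbb R$. Then*
$$\Pr\Big(\frac{bdF_\infty-\zeta_c}{\ell}\le x\Big)\to\mathcal A_\tau(x),$$
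*where $\mathcal A_\tau$ is a continuous, strictly increasing distribution function. It is given by the right side of (3), with $G$ and $J$ replaced by*
$$G_\tau(u)=\exp\Big(\frac{u^3}6+\frac{\tau u}2\Big),\qquad J_\tau(u)=-\{u\operatorname{Ai}(-\tau)+\operatorname{Ai}'(-\tau)\}\,G_\tau(u),$$
*and with the contour running from $i-\infty$ to $i$ and then to $i+e^{i\pi/3}\infty$.*

### 4.3 Rejection Rates

Consider the test that rejects when $F_\infty$ exceeds its null $1-\alpha$ quantile $c_\alpha$.

**Corollary 1.**

*(a) In Theorem 2, with $\alpha$ fixed, the limit of the Type 2 error as $\|\delta\|\to\infty$ is asymptotic to the right side of (5).*

*(b) In Theorem 2, if $\alpha/\varepsilon_b\to0$, then $c_\alpha\sim\varepsilon_b/(\alpha bd)$.*

*(c) In Theorem 3, with $\alpha$ fixed, suppose $\zeta_c\|\delta\|^2/(d\ell)\to\Delta\in[0,\infty]$. Then the power converges to $1-\mathcal A_\tau\{\mathcal A_\tau^{-1}(1-\alpha)-\Delta\}$.*

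Since $d\ell\asymp d^{2/3}$, the power in (c) tends to $\alpha$ whenever $\|\delta\|^2=o(d^{2/3})$. An equally weighted estimator, with $d$ a fixed fraction of its degrees of freedom, needs only $\|\delta\|^2\asymp d^{1/2}$ (Bai and Saranadasa, 1996).

**Remark 3.** Kurtz-Garcia and Flegal (2026) suggest replacing nonpositive diagonal entries of the estimate by those of the mother estimate. By Chernoff's bound, this correction is triggered in the fixed-smoothing limit with probability at most $d\,P(z_0)^{-1/2}$, where $z_0$ is the positive root of $\psi$. By (6), this is $o(\varepsilon_b)$ in case (ii), and in case (i) when $d\ge3$. In these cases (5) also holds for the corrected statistic.

## 5 Examples and Discussion

### 5.1 Examples

For the Bartlett mother kernel with $b=1$, Proposition 1 gives $P(z)=\sinh\sqrt{2z}/\sqrt{2z}$. Theorem 1 then gives, up to a scale factor, the law of the statistic of Kiefer, Vogelsang and Bunzel (2000) for every $d\ge2$.

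For the zero lugsail Bartlett kernel ($r=2$, $c=1/2$) with $b=1$,
$$P(z)=\frac{(\cosh v-1)\sin v+(1+\cos v)\sinh v}{2v},\qquad v=\sqrt{z/2}.$$
This kernel has window $k(\omega)=(\cos\pi\omega-\cos2\pi\omega)/(\pi\omega)^2$. Trapezoidal quadrature gives $\zeta_c\approx1.14$ and $\gamma_c\approx0.38$. In case (i) it gives $\zeta_2\approx2.64$ and $L(\zeta_2)/2\approx0.45$. So for fixed $d$, the heavy right tail of $dF_\infty$ begins near $2.64/b$. The critical dimension is about $0.38/b$. These rounded values play no part in the proofs.

### 5.2 Discussion

For a scalar hypothesis and a small bandwidth, the negative part of a lugsail window has little effect. By (6), each added restriction multiplies that effect by a factor of order $b^{-1/2}$, and the exponential rate falls to zero as $db$ approaches $\gamma_c$. Strong correlation calls for a large bandwidth, so it is prudent to compare $db$ with $\gamma_c$ after the bandwidth has been chosen.

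Theorems 2 and 3 concern the fixed-smoothing distribution, in which $T\to\infty$ first. We do not address joint limits in $T$ and $d$. Theorem 1 remains exact when $db>\gamma_c$, but we do not study its limit there. The results of Aizenman and Warzel (2015) for other ensembles suggest Cauchy behavior.

## Appendix A. Proof of Theorem 1

Put $n=d-1$. The matrix $Q$ is almost surely invertible, because $\det Q$ is a nonzero polynomial in any $d$ of the vectors $\xi_j$ with nonzero weights. Define
$$d\mu=\tfrac12\{J(z_1)G'(z_2)-G'(z_1)J(z_2)\}\,dz_2\,dz_1\quad\text{on }z_2\prec z_1,$$
$$B_t(z_1,z_2)=\frac1\pi\int_0^\pi e^{it(z_1\cos^2\vartheta+z_2\sin^2\vartheta)}d\vartheta .$$
We first prove that
$$Ee^{itW}=\int B_t\,d\mu,\qquad t\ge0.\tag{7}$$
In Steps 1 and 2 there are finitely many weights.

**Step 1: reduction to two variables.** For $t,s>0$, let
$$\phi(t,s)=E\big[\det(iQ)\det(2tI+iQ)^{-1/2}\det(2sI+iQ)^{-1/2}\big],$$
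with roots taken eigenvalue by eigenvalue. The integrand has modulus at most one. As $s\downarrow0$, it tends to $\det(I-2itQ^{-1})^{-1/2}=E(e^{itW}\mid Q)$. Hence $\phi(t,s)\to Ee^{itW}$.

Write each inverse root as a Gaussian integral, and let $U=(u_1,u_2)\in\mathbb R^{d\times2}$. Then
$$\phi(t,s)=\frac{i^d}{(2\pi)^d}\int e^{-t\|u_1\|^2-s\|u_2\|^2}\,E\big[\det Q\;e^{-i\operatorname{tr}(U'QU)/2}\big]\,dU .$$
Let $y_1>y_2$ be the eigenvalues of $U'U$, and put $z_1=iy_1$, $z_2=iy_2$. By orthogonal invariance, the last exponent may be replaced by $-(z_1Q_{11}+z_2Q_{22})/2$.

The Cauchy–Binet formula gives $\det Q=\sum_{|I|=d}\lambda_I\det(\xi_j:j\in I)^2$, where $\lambda_I=\prod_{j\in I}\lambda_j$. On expanding the square, cross terms have expectation zero because they are odd in some entry. For a standard normal $g$,
$$Ee^{-wg^2/2}=(1+w)^{-1/2},\qquad Eg^2e^{-wg^2/2}=(1+w)^{-3/2}.$$
The inner expectation is therefore $(d-2)!\,D\prod_j\alpha_j^{1/2}\beta_j^{1/2}$, where
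$$\alpha_j=\frac1{1+\lambda_jz_1},\qquad\beta_j=\frac1{1+\lambda_jz_2},\qquad D=\sum_{|I|=d}\lambda_I\sum_{j\ne j'\in I}\alpha_j\beta_{j'} .$$

By the Wishart Jacobian (Muirhead, 1982, Chapters 2–3), the image of $(2\pi)^{-d}dU$ is
$$\frac{(y_1y_2)^{(d-3)/2}(y_1-y_2)}{4\pi(d-2)!}\,dy_1\,dy_2\,d\vartheta,\qquad0\le\vartheta<\pi,$$
with $\|u_1\|^2=y_1\cos^2\vartheta+y_2\sin^2\vartheta$. The factor $i^d$ is absorbed in passing from $y$ to $z$. Thus $\phi(t,s)$ is the integral of the $\vartheta$-average of $e^{-t\|u_1\|^2-s\|u_2\|^2}$ against
$$\frac14(z_1-z_2)\,D\,\frac{G(z_1)G(z_2)}{z_1z_2}\,dz_2\,dz_1.\tag{8}$$
That average is bounded by one and tends to $B_t$ as $s\downarrow0$.

**Step 2: separation of variables.** Put
$$H(z)=\sum_{|I|=n}\lambda_I\sum_{j\in I}\frac1{1+\lambda_jz},\qquad\Psi(z)=\frac{zP'(z)}{P(z)}.$$
Since $z_1\lambda_j\alpha_j=1-\alpha_j$ and $\sum_j(1-\alpha_j)=\Psi(z_1)$,
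$$\begin{aligned}z_1D&=\sum_{|I|=n}\lambda_I\Big(\sum_{j\in I}\beta_j\Big)\sum_{j\notin I}(1-\alpha_j)\\&=\{\Psi(z_1)-n\}H(z_2)+\sum_{|I|=n}\lambda_I\Big(\sum_{j\in I}\alpha_j\Big)\Big(\sum_{j\in I}\beta_j\Big).\end{aligned}$$
Both $D$ and the last sum are symmetric in $z_1,z_2$. Subtracting the same identity with the variables exchanged gives
$$(z_1-z_2)D=\{\Psi(z_1)-n\}H(z_2)-\{\Psi(z_2)-n\}H(z_1).\tag{9}$$

Next, $R'=z^{n-1}H/P$. This is a rational identity, so it suffices to check it for positive $z$ and $\lambda_j$. In that case $R$ is the probability of at least $n$ successes in independent trials with success probabilities $\pi_j=\lambda_jz/(1+\lambda_jz)$. Hence
$$R'=\sum_j\pi_j'\Pr(\text{exactly }n-1\text{ other trials succeed})=z^{n-1}H/P.$$
It follows that
$$J=GH/z,\qquad G'=-(\Psi-n)G/(2z).\tag{10}$$
By (9) and (10), the measure (8) is $\mu$.

**Step 3: limits.** On the imaginary axis, $|1+\lambda_jz|\ge1$. Thus $|H|\le n(\sum|\lambda_j|)^n$ and $|\Psi|\le|z|\sum|\lambda_j|$. Keeping $d+2$ nonzero weights in $G$ gives
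$$|J|+|G'|\le C|z|^{-1/2}(1+|z|)^{-1}.\tag{11}$$
Dominated convergence as $s\downarrow0$ proves (7) for finitely many weights. The bound (11) is uniform over all long truncations of a summable sequence, so (7) holds in general. Letting $t\downarrow0$ shows that $\mu$ has total mass one.

**Step 4: inversion.** Let $\operatorname{Im}w<0$. Multiply (7) by $-ie^{-itw}$, and integrate over $t>0$ and then over $\vartheta$. This gives
$$E\frac1{W-w}=\int(z_1-w)^{-1/2}(z_2-w)^{-1/2}d\mu=-\Lambda'(w),$$
where $\Lambda(w)=2\int\log(\sqrt{z_1-w}+\sqrt{z_2-w})\,d\mu$. By (11), $\Lambda$ is continuous on the closed lower half-plane.

Along a horizontal line, $\operatorname{Im}\Lambda(w)$ and $E\arg(W-w)$ have the same derivative. Both tend to zero as $\operatorname{Re}w\to-\infty$, the former because $\Lambda(w)-\log|4w|\to0$. They are therefore equal.

Letting $w\to x\in\mathbb R$ vertically gives
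$$\Pr(W<x)+\tfrac12\Pr(W=x)=\pi^{-1}\operatorname{Im}\Lambda(x).$$
The right side is continuous, so $W$ has no atoms and (3) follows. ∎

## Appendix B. Proof of Proposition 1

For the Bartlett kernel and $d=1$, the limiting LRV estimate is
$$\frac2b\int_0^1\tilde B(t)^2dt-\frac2b\int_0^{1-b}\tilde B(t)\tilde B(t+b)\,dt$$
(Kiefer and Vogelsang, 2005). Let $X(u)\in\mathbb R^m$ have coordinates $\sqrt m\,\tilde B((u+j)/m)$, for $0\le j<m$ and $0\le u\le1$. Taking the lugsail combination gives $zQ_{11}=\int_0^1X'\Theta^2X\,du$.

The vector $x$ of values $\sqrt m\,\tilde B(j/m)$, $0<j<m$, has density
$$\sqrt m\,(2\pi)^{-(m-1)/2}e^{-\|x_1-x_0\|^2/2},\qquad x_0=E_0x,\quad x_1=E_1x.$$
Given $x$, the path $X$ is a Brownian bridge from $x_0$ to $x_1$. For small real $z$, Mehler's formula in an eigenbasis of $\Theta^2$ gives
$$e^{-\|x_1-x_0\|^2/2}\,E(e^{-zQ_{11}/2}\mid x)=(\det B)^{1/2}\exp\{-\tfrac12(x_0'Ax_0+x_1'Ax_1-2x_0'Bx_1)\}.$$
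Integrate over $x$ and use $Ee^{-zQ_{11}/2}=P(z)^{-1/2}$. Analytic continuation completes the proof. ∎

## Appendix C. Proof of Theorems 2 and 3 and Corollary 1

Write $N=1/b$ and $n=d-1$. The constants $C,c_0>0$ do not depend on $b$, which is taken small. Let
$$\mathcal D=\mathbb C\setminus\big((-\infty,-1/k_+]\cup[1/k_-,\infty)\big),\qquad S(z)=\sum_j\log(1+\lambda_jz)-n\log z,$$
so that $G=e^{-S/2}$. Write $\psi[z,w]=\{\psi(z)-\psi(w)\}/(z-w)$, with $\psi[z,z]=\psi'(z)$. We need three lemmas. The first uses the argument of Laptev and Safarov (1996).

**Lemma 1.** *We have $-k_-\le\lambda_j\le k_+$ and $\sum|\lambda_j|\le CN$. For $g\in C^2[-k_-,k_+]$ with $g(0)=0$,*
$$\Big|\sum_jg(\lambda_j)-N\int g(k(\omega))\,d\omega\Big|\le C(\|g\|_\infty+\|g''\|_\infty).$$

*Proof.* Let $K$ be convolution by $\kappa$ on $L^2(\mathbb R)$. Let $\Pi$ project onto the mean zero functions supported on $[0,N]$, and let $e_j$ be an eigenbasis of $\Pi K\Pi$ in its range.

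The spectral measure of $K$ at $e_j$ is supported on $[-k_-,k_+]$. It has mean $\lambda_j$ and variance $\|(I-\Pi)Ke_j\|^2$. In particular,
$$\sum|\lambda_j|\le\operatorname{tr}\Pi|K|\Pi\le N\int|k|.$$
The variances sum to at most $\int|x|\kappa^2+\|k\|_\infty^2$. Taylor's theorem therefore gives
$$\Big|\operatorname{tr}\Pi g(K)\Pi-\sum g(\lambda_j)\Big|\le C\|g''\|_\infty.$$
Finally, the compression of $g(K)$ to $L^2[0,N]$ has trace $N\int g(k)$. Removing the constant function changes this trace by at most $\|g\|_\infty$. ∎

Consequently, uniformly on compact subsets of $\mathcal D$,
$$\begin{gathered}\sum_j\log(1+\lambda_jz)=NL(z)+O(1),\\ h(z,w):=\sum_j\frac{\lambda_j}{(1+\lambda_jz)(1+\lambda_jw)}=N\psi[z,w]+O(1).\end{gathered}\tag{12}$$
The errors are holomorphic, so their derivatives are also $O(1)$.

Put $P_j(w)=P(w)/(1+\lambda_jw)$. Cauchy's formula gives
$$H(z)=\sum_j\frac{\lambda_j}{1+\lambda_jz}\,\frac1{2\pi i}\oint\frac{P_j(w)}{w^n}\,dw=\frac1{2\pi i}\oint h(z,w)\frac{P(w)}{w^n}\,dw.\tag{13}$$

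**Lemma 2.** *Uniformly in $j$ and in $\varrho$ in a compact subset of $(0,\zeta_c)$, the function $|P_j(\varrho e^{i\vartheta})|$ is decreasing on $0\le\vartheta\le\pi$ and is at most $CP(\varrho)e^{-c_0N\vartheta^2}$.*

*Proof.* Its logarithm is $\frac12\sum_{j'\ne j}\log(1+2\varrho\lambda_{j'}\cos\vartheta+\varrho^2\lambda_{j'}^2)$, which is concave in $\cos\vartheta$. By (12), its derivative with respect to $\cos\vartheta$ at $\vartheta=0$ is $N\varrho\psi'(\varrho)+O(1)\ge c_0N$. Concavity extends this lower bound to all $\vartheta$. ∎

**Lemma 3.** *Let $nb\to\gamma\in[0,\gamma_c]$. Let $\zeta$ be the largest root of $\psi=\gamma$, and put $\Phi(z)=L(z)-\gamma\log z$. Every point of*
$$\mathcal O=\{z:\operatorname{Im}z>0,\ |z|>\zeta,\ \operatorname{Re}\Phi(z)>\Phi(\zeta)\}$$
*can be joined to $i\infty$ by a fixed polygonal path in the upper half-plane, ending along the imaginary axis, on which*
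$$|G(z)|\le e^{-c_0N}(1+|z|)^{-3}G(\zeta).$$

*Proof.* The function $\operatorname{Re}L(z)=\int\log|1+zk|$ is subharmonic on $\mathbb C$. By the three circles theorem (Ransford, 1995, Section 2.6), $m(\varrho)=\max_{|z|=\varrho}\operatorname{Re}\Phi(z)$ is convex in $\log\varrho$.

On each circle, $\operatorname{Re}\Phi$ is concave in $\cos\arg z$. On the circle of radius $\zeta_c$, its derivative in this variable at $z=\zeta_c$ is $\zeta_c\psi'(\zeta_c)=0$. Hence $m(\zeta_c)=\Phi(\zeta_c)$. Also $\Phi(\zeta_c)\le\Phi(\zeta)$, because $\Phi'=(\psi-\gamma)/z\ge0$ on $[\zeta_c,\zeta]$.

The first nonzero derivative of $\Phi$ at $\zeta$ is the second or the third, and it is negative. So $\zeta+se^{i\pi/3}\in\mathcal O$ for all small $s>0$. Convexity now gives $m(\varrho)>\Phi(\zeta)$ for every $\varrho>\zeta$. By concavity on circles, the open set $\mathcal O$ meets each such circle in a single nonempty arc. It is therefore connected.

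Since $\gamma\le\gamma_c<|\{k\neq0\}|$, we can choose $y_0$ with $iy_0\in\mathcal O$ and $\int y_0^2k^2/(1+y_0^2k^2)>\gamma$. Join the given point to $iy_0$ within $\mathcal O$. On this compact path, (12) gives the bound. For $y\ge y_0$, monotonicity and Lemma 1 give
$$2\,\frac{d\log|G(iy)|}{d\log y}=n-\sum_j\frac{\lambda_j^2y^2}{1+\lambda_j^2y^2}\le-c_0N,$$
which extends the bound to the rest of the path. ∎

The last display also shows that more than $d+2$ weights are nonzero, so Theorem 1 applies.

An iterated integral of a holomorphic function over $z_2\prec z_1$ is unchanged when the contour is deformed, since the inner integral is holomorphic in its endpoint. The integrable singularity at zero causes no difficulty. On every $z$-contour used below, $|1+\lambda_jz|\ge c_0$, and so $\sum_j|\lambda_j/(1+\lambda_jz)|\le CN$.

### Proof of Theorem 2

**Step 1: the density.** Differentiate (3) at $x\ne0$, and integrate the factors $G'$ by parts. Since $G(0)=G(i\infty)=0$ and $GJ=R'$,
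$$f(x)=-\frac1\pi\operatorname{Im}\int\frac{R'(z)}{z-x}\,dz+\frac1{4\pi}\operatorname{Im}\iint\frac{\operatorname{sgn}(y,z)\,G(y)J(z)}{(y-x)^{3/2}(z-x)^{1/2}}\,dy\,dz.\tag{14}$$
Here $\operatorname{sgn}(y,z)$ is $1$ if $z\prec y$ and $-1$ otherwise.

For $x<0$ or $x>\zeta_2$, deform the contour to $\mathcal C_0\cup\mathcal C_1$. The first piece is $\mathcal C_0=[0,\zeta_2]$, with boundary values taken from above. The second rises to $\zeta_2+i\epsilon$, for a small fixed $\epsilon$, and then follows the path of Lemma 3. In case (ii), a segment of vanishing length joins $\zeta_2+i\epsilon$ to its limit.

For $0\le v\le\epsilon$, (12) gives $S(\zeta_2+iv)-S(\zeta_2)=Ns_2v^2/2+O(Nv^3+v)$. Hence
$$\int_{\mathcal C_1}G\,dz\sim iV,\qquad\int_{\mathcal C_1}|G|\,|dz|\sim V,\qquad V=G(\zeta_2)\sqrt{\frac{\pi}{Ns_2}},\tag{15}$$
and the mass concentrates at $\zeta_2$.

**Step 2: the function $H$.** We claim that
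$$\begin{gathered}H(z)=M\{\psi[z,\zeta_1]+o(1)\}\ \text{ locally uniformly in }\mathcal D,\\ |H|\le CM\ \text{ on }\mathcal C_0\cup\mathcal C_1,\end{gathered}\tag{16}$$
where $M=N^n/(n-1)!$ in case (i). In case (ii), $M=\{N/(2\pi s_1)\}^{1/2}G(\zeta_1)^{-2}$, with $s_1=\psi'(\zeta_1)/\zeta_1$.

In case (i), Lemma 1 shows that $P_j(u/N)\to e^u$ locally uniformly in $u$ and uniformly in $j$. The first form of (13) then gives (16).

In case (ii), use the circle $w=\zeta_1e^{i\vartheta}$ in (13). For $\vartheta=O(N^{-1/2})$, we have $S(w)-S(\zeta_1)=-Ns_1\zeta_1^2\vartheta^2/2+o(1)$. Lemma 2 supplies a dominating Gaussian, and (16) follows from (12).

Define the positive measure $\nu(dz)=MG(z)\,dz/z$ on $\mathcal C_0$, with total mass $|\nu|$. In case (i), $L$ is concave and increasing on $\mathcal C_0$, so $L(z)\ge c_0z$ there. We may then substitute $z=u/N$ and use dominated convergence. In case (ii), $L(z)-nb\log z$ has a unique, nondegenerate minimum on $\mathcal C_0$ at $\zeta_1$, and Laplace's method applies.

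In both cases $\nu/|\nu|$ concentrates at $\zeta_1$, and $MG(\zeta_2)/|\nu|$ is exponentially small. Moreover,
$$\psi'(\zeta_1)|\nu|\sim\frac{(2N)^{n/2}\Gamma(n/2)}{\Gamma(n)}\ \text{ in case (i)},\qquad\psi'(\zeta_1)|\nu|\sim\frac{\sqrt2}{G(\zeta_1)}\ \text{ in case (ii)}.$$
With the duplication formula for $\Gamma$, this says that
$$\psi'(\zeta_1)|\nu|V/(4\pi)\sim\varepsilon_b.\tag{17}$$

**Step 3: the pieces of (14).** Let $x\le-a$ or $x\ge\zeta_2+a$. Then $|z-x|\ge c_0(1+|x|)$ on the contour. The functions $(1+x^2)(y-x)^{-3/2}(z-x)^{-1/2}$ of $(y,z)$ are thus uniformly bounded and equicontinuous. They are positive on $\mathcal C_0\times\mathcal C_0$. The double integral has four parts.

- For $y,z\in\mathcal C_0$, the integral is real and contributes nothing.
- For $y\in\mathcal C_1$ and $z\in\mathcal C_0$, (10) and (16) give $J\,dz=\{\psi[z,\zeta_1]+o(1)\}\nu(dz)$. By (15) and (17), the contribution is the right side of (4).
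- For $y\in\mathcal C_0$ and $z\in\mathcal C_1$, note that $\psi[\zeta_2,\zeta_1]=0$. Thus $\int_{\mathcal C_1}|J||dz|=o(MV)$. Since $M\int_{\mathcal C_0}G\,dy\le\zeta_2|\nu|$, the contribution is $o(\varepsilon_b)/(1+x^2)$.
- For $y,z\in\mathcal C_1$, the contribution is $O(MV^2)/(1+x^2)=o(\varepsilon_b)/(1+x^2)$.

In the single integral only $\mathcal C_1$ contributes. Because $\int_{\mathcal C_1}R'=1-R(\zeta_2)$ is real, we may replace $(z-x)^{-1}$ by
$$(z-x)^{-1}-(\zeta_2-x)^{-1}=O\{|z|/(1+x^2)\}.$$
As $R'=G^2H/z$, the contribution is $O\{MG(\zeta_2)^2\}/(1+x^2)$. This is also $o(\varepsilon_b)/(1+x^2)$, which proves (4).

**Step 4: the negative half-line.** For $-a<x<0$, the bound $|z-x|\ge c_0$ still holds on $\mathcal C_1$. On $\mathcal C_0$, both $|z-x|^{-1/2}$ and $y|y-x|^{-3/2}$ are at most $|x|^{-1/2}$. The estimates of Step 3 therefore give $f(x)\le C\varepsilon_b|x|^{-1/2}$. Now (5) follows by dominated convergence from
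$$\int_{-\infty}^0(\zeta_1-x)^{-1/2}(\zeta_2-x)^{-3/2}dx=\frac2{\zeta_2+\sqrt{\zeta_1\zeta_2}}.\qquad∎$$

### Proof of Theorem 3

Let $\Phi=L-\gamma_c\log z$. Then $\Phi'(z)=-\sigma(z-\zeta_c)^2/\zeta_c+O(|z-\zeta_c|^3)$, and $N\sigma\ell^3=\zeta_c$. Put $\tau_b=(n-N\gamma_c)\ell/\zeta_c$, which tends to $\tau$. For $|\ell u|,|\ell v|\le\epsilon$, with $\epsilon$ small and fixed, (12) gives
$$S(\zeta_c+\ell u)-S(\zeta_c)=-\frac{u^3}3-\tau_bu+O\{\ell|u|(1+|u|)^3\},\tag{18}$$
$$\frac{\ell^2}{\zeta_c}\,h(\zeta_c+\ell u,\zeta_c+\ell v)=-(u+v)+O\{\ell(1+|u|+|v|)^2\}.\tag{19}$$

**Step 1: the function $H$.** In (13), take the two segments $w=\zeta_c+se^{\pm2\pi i/3}$, $0\le s\le\epsilon$. Close the contour with a circular arc about the origin through the negative axis. This arc has radius less than $\zeta_c$. By Lemma 2 and (18), it contributes $O(e^{S(\zeta_c)-c_0N})$.

On the segments, (18) gives cubic exponential decay in $v=(w-\zeta_c)/\ell$. Recall that $\operatorname{Ai}(y)=(2\pi i)^{-1}\int e^{yv-v^3/3}dv$ along the corresponding rays. Dominated convergence and (19) yield
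$$\frac{\ell}{\zeta_c}\,G(\zeta_c)^2H(\zeta_c+\ell u)\to-\{u\operatorname{Ai}(-\tau)+\operatorname{Ai}'(-\tau)\}.\tag{20}$$
The left side is $O(1+|u|)$ for $|\ell u|\le\epsilon$. The same $w$-contour gives $|H(z)|\le CNG(\zeta_c)^{-2}$ on the whole $z$-contour of the next step.

**Step 2: the characteristic function.** In (7), use the segment $[0,\zeta_c]$, then the segment to $\zeta_c+\epsilon e^{i\pi/3}$, and then the path of Lemma 3. The function $\Phi$ decreases strictly from $+\infty$ on $(0,\zeta_c]$. With Lemma 3 and (10), this shows that the integrals of $G(\zeta_c)|J|$ and $|G'|/G(\zeta_c)$ outside the two length-$\epsilon$ segments at $\zeta_c$ are exponentially small.

On those two segments put $z=\zeta_c+\ell u$, so that $u^3=-|u|^3$. By (18), its derivative, and (20),
$$\frac{\ell\,G'(z)}{G(\zeta_c)}\to G_\tau'(u),\qquad\ell\,G(\zeta_c)J(z)\to J_\tau(u),$$
and both left sides are bounded by $Ce^{-c_0|u|^3}$. Also $e^{-it\zeta_c/\ell}B_{t/\ell}(z_1,z_2)=B_t(u_1,u_2)$, which has modulus at most one on the whole contour. Hence, for $t\ge0$,
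$$Ee^{it(W-\zeta_c)/\ell}\to\frac12\iint_{u_2\prec u_1}B_t(u_1,u_2)\{J_\tau(u_1)G_\tau'(u_2)-G_\tau'(u_1)J_\tau(u_2)\}\,du_2\,du_1 ,$$
where the contour runs from $-\infty$ through $0$ to $e^{i\pi/3}\infty$.

The limit is continuous at zero, and negative $t$ follows by conjugation. Lévy's continuity theorem gives convergence in distribution.

The limiting integrand is entire and decays rapidly, so the contour may be shifted by $i$. Step 4 of Appendix A then gives the stated formula for $\mathcal A_\tau$. The shifted contour stays at distance at least one from the real axis, so $\mathcal A_\tau$ is real analytic. It is therefore continuous and strictly increasing. ∎

### Proof of Corollary 1

(a) By (5), $c_\alpha>0$ for small $b$. By (2), the acceptance probability tends to $\Pr\{(Q^{-1})_{11}<0\}$ as $\|\delta\|\to\infty$. This is the null probability in (5).

(b) Integrating (4) gives $\Pr(W>x)\sim\varepsilon_b/x$ along every sequence $x\to\infty$. Apply this at $x=(1\pm\epsilon)\varepsilon_b/\alpha$.

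(c) By (2), the statistic under the alternative can be realized as the null statistic multiplied by
$$\|\eta+\delta\|^2/\|\eta\|^2=(1+\|\delta\|^2/d)\{1+O_p(d^{-1/2})\}.$$
Since $d^{-1/2}=o(\ell)$, the limit of $(W-\zeta_c)/\ell$ is shifted by $\Delta$. The standardized critical value tends to $\mathcal A_\tau^{-1}(1-\alpha)$ by Theorem 3. ∎
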